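# Compressing Lexicographical Products of Universal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ohlmann proved that lexicographical products preserve positionality by multiplying monotone universal graphs. Over finite graphs, this construction has size exponential in the number $h$ of factors. For parity objectives it is known to compress to quasi-polynomial size. We ask for which factors such a compression is possible.

We consider prefix-independent objectives over finitely many colors which are positional in the presence of neutral edges. To each we attach a *gluing number*, which counts the graphs satisfying it that pairwise cannot be glued at a vertex. The product of the gluing numbers bounds the size of universal graphs for a lexicographical product from below. When the factors have universal graphs of polynomial size, it also bounds this size from above, up to a quasi-polynomial factor and a polynomial change of argument.

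We then obtain a trichotomy for the lexicographical powers of a fixed objective $W$ with polynomial universal graphs. If $W$ agrees with a parity objective on finite graphs, then size $2^{O(h)}n^{O(1)}$ suffices for graphs with $n$ vertices. For every other $W$ which is bi-positional over finite game graphs, the optimal size is $(nh)^{\Theta(\min(h,\log n))}$. For all remaining $W$ it is at least exponential in $\min(h,n)$, and the games are NP-hard.

## 1. Introduction

**Games and universal graphs.** In a game of infinite duration, Eve and Adam build an infinite path in an edge-colored graph, and Eve wins if its sequence of colors belongs to an objective $W$. The objective is positional if Eve never needs memory to win. Ohlmann [Ohl23] characterized positionality, for objectives with a neutral color, by the existence of well-ordered monotone universal graphs.

The finite version of this notion gives a measure of the complexity of an objective. Let $u_W(n)$ be the least size of a graph which satisfies $W$ and into which every graph satisfying $W$ with at most $n$ vertices can be mapped. For positional prefix-independent objectives with a neutral color, this also measures the size of separating automata [CFGO22].

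**Lexicographical products.** The closure theorem of [Ohl23] states that if $U_1,\dots,U_h$ are universal for $W_1,\dots,W_h$, then $U_1\otimes\dots\otimes U_h$ is universal for $W_1\otimes\dots\otimes W_h$. It was extended to infinite products by Casares, Ohlmann, Skrzypczak and Walukiewicz [COSW26]. These works concern infinite graphs, where multiplying finitely many sizes costs nothing. Over finite graphs the cost is exponential in $h$, and to our knowledge no better general bound is available.

There is one well-known exception. Parity objectives are the products of trivial objectives. Following Calude, Jain, Khoussainov, Li and Stephan [CJK+17], Jurdziński and Lazić [JL17] showed that in this case quasi-polynomial size is enough. This suggests the following question.

> Which property of the factors allows a lexicographical product to be compressed, and by how much?

**Known sizes.** Sizes of universal graphs have mostly been studied one objective at a time. There are nearly matching bounds for parity [JL17, CDF+19] and for mean payoff [FGO20]. There are constructions for disjunctions involving these two objectives [AFG+21, CFGO22], and variants of universal trees for Rabin, Streett and Emerson–Lei games [MST24, HJP26]. The closest to ours in spirit is [AFG+21], where separating automata for parity and mean payoff are combined as black boxes.

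**Our approach.** Take two graphs satisfying $W$ and identify a vertex of one with a vertex of the other. The result may violate $W$. The gluing number $g_W(n)$ is the largest number of pointed graphs of size at most $n$ for which this happens pairwise. Our main result (Theorem 3.1) states that for $W=W_1\otimes\dots\otimes W_h$, with positional prefix-independent factors over finitely many colors,

$$\prod_{i} g_{W_i}(\lceil n/h\rceil)\ \le\ u_W(n)\ \le\ (1+hm^2)^{\log n}\prod_i g_{W_i}(m^2),\qquad\text{where } m=\max_i u_{W_i}(n).$$

For the upper bound, we enlarge each factor and mark a few of its vertices as centers. We then show that the tuples with at most $\log n$ non-central coordinates already form a universal graph.

The gluing number is constantly $1$ exactly when Adam is positional as well over finite game graphs. Thus the strategies of the opponent, which play no role in the existence of universal graphs, decide whether their products can be compressed. Section 3 proves these results, and Section 4 applies them to objectives studied in [Ohl23].

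In Section 5 we classify the powers $W^{\otimes h}$ of a fixed objective. The main step is a gap theorem: if $W$ is bi-positional over finite game graphs, then either it is a parity objective on finite graphs, or its powers need size $(nh)^{\Omega(\min(h,\log n))}$. Among bi-positional objectives with polynomial universal graphs, the quasi-polynomial bound therefore always holds, while the polynomial bound for $h=O(\log n)$ characterizes parity.

**Relation to algorithms.** Our upper bounds are about sizes. Mean-payoff games can now be solved in quasi-polynomial time [Ope26], and strongly polynomial bounds have been announced [SP26]. We claim no improvement on these algorithms.

## 2. Preliminaries

Logarithms are in base $2$. Sets of colors are finite and nonempty. In lexicographical orders, the last coordinate is the strongest.

**Graphs.** A $C$-graph $G$ consists of a set $V(G)$ of vertices and a set of edges $v\xrightarrow{c}v'$ with $c\in C$. Sinks are allowed. The size of $G$ is $|G|=|V(G)|$. A morphism $G\to H$ is a map on vertices which preserves colored edges.

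An objective is a set $W\subseteq C^\omega$. All objectives in this paper are prefix-independent: $cw\in W$ if and only if $w\in W$. A graph *satisfies* $W$ if all its infinite paths have colorations in $W$, and *violates* $W$ otherwise.

A graph is *monotone* if its vertices are linearly ordered so that $u\ge v\xrightarrow{c}v'\ge u'$ implies $u\xrightarrow{c}u'$. This implication is called monotone composition. The graph is *well-monotone* if the order is a well-order. Both properties pass to induced subgraphs.

**Positionality.** We call $W$ *positional* if every graph satisfying $W$ has a morphism into a well-monotone graph satisfying $W$. By [Ohl23, Theorem 3.1], in the form given in [COSW26, Theorem 2.2], this holds if and only if Eve has optimal positional strategies in all games with objective $W$, neutral edges being allowed. Restricting to the image of the morphism gives the following fact.

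> $(\ast)$ If $W$ is positional, every finite graph $G$ satisfying $W$ has a morphism into a monotone graph of size at most $|G|$ satisfying $W$.

A graph is *$n$-universal* for $W$ if it satisfies $W$ and receives a morphism from every graph of size at most $n$ satisfying $W$. For $n\geq 1$, we let $u_W(n)$ be the least size of such a graph. It is finite, as witnessed by a disjoint union. If $W$ is positional, then by $(\ast)$ it is attained by a monotone graph.

**Products of objectives.** Let $W_1,\dots,W_h$ be objectives over disjoint sets $C_1,\dots,C_h$. Colors in $C_i$, and edges carrying them, have *level* $i$. The *dominant level* of an infinite word is the largest level occurring infinitely often in it. A word with dominant level $i$ belongs to $W=W_1\otimes\dots\otimes W_h$ if and only if its subword of level-$i$ colors belongs to $W_i$. If all the $W_i$ are positional, then so is $W$ [Ohl23, Theorem 5.2; COSW26, Corollary 2.4].

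Given a graph $G$, let $G^{(i)}$ be the $C_i$-graph over $V(G)$ with an edge $v\xrightarrow{c}v'$ whenever $G$ has a path from $v$ to $v'$ made of zero or more edges of level $<i$ followed by one $c$-edge.

**Lemma 2.1.** *A graph $G$ satisfies $W$ if and only if $G^{(i)}$ satisfies $W_i$ for all $i$.*

*Proof.* An infinite path in $G^{(i)}$ expands to a path in $G$ with dominant level $i$ and the same level-$i$ colors. Conversely, a path in $G$ with dominant level $i$ has a suffix which contracts to a path in $G^{(i)}$. ∎

**Products of graphs.** Let $U_i$ be a finite monotone $C_i$-graph for each $i$. The vertices of $U_1\otimes\dots\otimes U_h$ are the tuples $u=(u_1,\dots,u_h)$. Write $u_{>i}=(u_{i+1},\dots,u_h)$. For $c\in C_i$, we put

$$u\xrightarrow{c}u'\quad\iff\quad u_{>i}>u'_{>i}\ \text{ or }\ \big[u_{>i}=u'_{>i}\text{ and }u_i\xrightarrow{c}u'_i\text{ in }U_i\big].$$

The next lemma is from [Ohl23, Section 5.3].

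**Lemma 2.2.** *If each $U_i$ satisfies $W_i$, then $U_1\otimes\dots\otimes U_h$ satisfies $W$.*

*Proof.* Consider a path with dominant level $i$. The tuple $u_{>i}$ is eventually non-increasing along it, hence eventually constant. From then on, $u_i$ follows an edge of $U_i$ at steps of level $i$, and does not increase at the other steps. By monotone composition, the remaining level-$i$ colors label a path in $U_i$. ∎

## 3. Main result

We introduce gluing numbers and state the result in Section 3.1. We prove the two bounds in Sections 3.2 and 3.3, and discuss gluing number one in Section 3.4.

### 3.1 Gluing, and statement of the result

A *pointed graph* is a finite graph with a distinguished vertex, its *base*. The *wedge* $G_1\vee\dots\vee G_r$ of pointed graphs is obtained from their disjoint union by identifying the bases into a single base. Two pointed graphs satisfying $W$ are *incompatible* if their wedge violates $W$.

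The *gluing number* $g_W(n)$ is the largest cardinality of a family of pairwise incompatible pointed graphs, each of size at most $n$ and satisfying $W$. It is at least $1$ and non-decreasing in $n$.

**Theorem 3.1.** *Let $W_1,\dots,W_h$ be positional prefix-independent objectives over disjoint finite sets of colors, and let $W=W_1\otimes\dots\otimes W_h$. Let $n\ge1$, $m=\max_i u_{W_i}(n)$ and $k=\min(h,\lfloor\log n\rfloor)$. Then*

$$\prod_{i=1}^h g_{W_i}(\lceil n/h\rceil)\ \le\ u_W(n)\ \le\ (1+hm^2)^{k}\,\prod_{i=1}^h g_{W_i}(m^2).$$

### 3.2 Incompatibility implies size

The lower bound is a fooling set argument, as in communication complexity. It is the case $n_i=\lceil n/h\rceil$ of the following statement.

**Proposition 3.2.** *If $n_1,\dots,n_h\ge1$ and $1+\sum_i(n_i-1)\le n$, then $u_W(n)\ge\prod_i g_{W_i}(n_i)$.*

*Proof.* Let $\mathcal F_i$ be a family witnessing $g_{W_i}(n_i)$. For $(G_1,\dots,G_h)\in\prod_i\mathcal F_i$, consider $G_1\vee\dots\vee G_h$, which has size at most $n$. A path can leave and re-enter $G_i$ only through the base, so its level-$i$ edges form a path in $G_i$. Hence the wedge satisfies $W$.

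Map each of these wedges into a given $n$-universal graph $U$. Suppose that two distinct tuples have their bases sent to the same vertex, and pick $i$ such that $G_i\ne G_i'$. The two morphisms combine into a morphism $G_i\vee G_i'\to U$. Thus $U$ has a path colored in $C_i^\omega\setminus W_i$, which is impossible. So $U$ has at least as many vertices as there are tuples. ∎

### 3.3 Gluing implies compression

**Proof overview.** A morphism into a product is built from the top level down. At each level, the current set of vertices splits into fibers, which are then treated independently. For parity, Jurdziński and Lazić [JL17] exploit the fact that every fiber, except the one containing the median, has at most half of the vertices.

For a general factor, the median may be sent anywhere, and recording its position at every level has exponential cost. We therefore proceed in two steps:

- $(i)$ enlarge each factor so that any vertex can be moved to one of a few centers;
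- $(ii)$ move the median to a center at every level.

The moves in $(i)$ must preserve the order, because edges of lower levels may not go up. For this we use a variant of the minimal morphism argument in [Ohl23, Section 5.3].

Given a graph $H$ and a preorder $\succeq$ on $V(H)$, let $H^\succeq$ be the graph over $V(H)$ with an edge $y\xrightarrow{c}x'$ whenever $y\succeq x\xrightarrow{c}x'$ in $H$ for some $x$.

**Lemma 3.3.** *If $H^\succeq$ has a morphism into a finite monotone graph $U$, then there is a morphism $\phi:H\to U$ such that $y\succeq x$ implies $\phi(y)\ge\phi(x)$.*

*Proof.* Let $\psi:H^\succeq\to U$ be a morphism, and set $\phi(x)=\min\{\psi(y)\mid y\succeq x\}$. The map $\phi$ preserves the order by transitivity of $\succeq$. Given $x\xrightarrow{c}x'$ in $H$, pick $y\succeq x$ with $\phi(x)=\psi(y)$. Then

$$\phi(x)=\psi(y)\xrightarrow{c}\psi(x')\ge\phi(x'),$$

and we conclude by monotone composition. ∎

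**First step.** Let $U$ be a nonempty finite monotone graph satisfying an objective $X$. A *centered extension* of $U$ is a finite monotone graph $\widehat U$ satisfying $X$, together with a set $O\subseteq V(\widehat U)$ of *centers*, with the following property. For every $u\in V(U)$, there is a non-decreasing morphism $\theta_u:U\to\widehat U$ such that $\theta_u(u)\in O$.

**Lemma 3.4.** *If $X$ is positional and $|U|\le m$, then $U$ has a centered extension of size at most $m^2$ with at most $g_X(m^2)$ centers.*

*Proof.* For $u\in V(U)$, let $U_u$ be a copy of $U$ with base $u$. For nonempty $A\subseteq V(U)$, let $U_A$ be the wedge of the $U_u$ with $u\in A$.

Partition $V(U)$ into as few classes as possible so that $U_A$ satisfies $X$ for each class $A$. Such partitions exist, since singletons qualify. For two distinct classes $A$ and $B$, the graph $U_A\vee U_B=U_{A\cup B}$ violates $X$, by minimality. As $|U_A|\le m^2$, there are at most $g_X(m^2)$ classes.

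Let $H$ be the disjoint union of the $U_A$ over all classes, so that $|H|\le m^2$. Let $\succeq$ be the preorder on $V(H)$ generated by the orders of the copies $U_u$. We claim that $H^\succeq$ satisfies $X$.

An infinite path in $H^\succeq$ stays within one $U_A$, whose base we call $o$. It has the form

$$y_0\succeq x_0\xrightarrow{c_0}y_1\succeq x_1\xrightarrow{c_1}y_2\succeq\cdots,$$

where the edge $x_j\xrightarrow{c_j}y_{j+1}$ belongs to some copy $K_j$ of $U$. For $j\ge1$, the relation $y_j\succeq x_j$ is witnessed by a chain of inequalities, each holding within one copy. Every vertex of $U_A$ other than $o$ belongs to exactly one copy, so there are two cases.

- If the chain avoids $o$, then $K_{j-1}=K_j$ and $y_j\ge x_j$ in this copy. Put $z_j=x_j$.
- If the chain meets $o$, its first and last visits show that $y_j\ge o$ in $K_{j-1}$ and $o\ge x_j$ in $K_j$. Put $z_j=o$.

For all $j\ge 1$ we obtain $z_j\ge x_j\xrightarrow{c_j}y_{j+1}\ge z_{j+1}$ in $K_j$, and hence $z_j\xrightarrow{c_j}z_{j+1}$. So $c_1c_2\dots$ colors a path in $U_A$, which proves the claim.

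By $(\ast)$, the graph $H^\succeq$ maps into a monotone graph $\widehat U$ of size at most $m^2$ satisfying $X$. Lemma 3.3 yields an order-preserving morphism $\phi:H\to\widehat U$. Take for $\theta_u$ the restriction of $\phi$ to $U_u$, and for $O$ the set of images of the bases of the $U_A$. ∎

**Second step.** We now show that a Hamming neighborhood of the centers is universal.

**Theorem 3.5.** *For each $i$, let $U_i$ be a finite monotone $n$-universal graph for $W_i$, with a centered extension $(\widehat U_i,O_i)$. Let $B$ be the subgraph of $\widehat U_1\otimes\dots\otimes\widehat U_h$ induced by the tuples $u$ such that $u_i\notin O_i$ for at most $\log n$ indices $i$. Then $B$ is $n$-universal for $W$.*

*Proof.* The graph $B$ satisfies $W$ by Lemma 2.2. We prove the following by induction on $i\in[0,h]$. The case $i=h$ gives the theorem.

> Let $G$ be a graph satisfying $W$, with $1\le|G|\le n$ and all edges of level at most $i$. Then $G$ has a morphism into $\widehat U_1\otimes\dots\otimes\widehat U_i$ whose values have at most $\log|G|$ non-central coordinates.

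For $i=0$ there are no edges, and we map all vertices to the empty tuple.

Let $i\ge1$. Let $H$ be the graph of level-$i$ edges of $G$. Write $y\succeq x$ if $G$ has a possibly empty path from $y$ to $x$ using levels $<i$. Then $H^\succeq=G^{(i)}$ satisfies $W_i$ by Lemma 2.1, so it maps into $U_i$. Lemma 3.3 gives a map $\phi:V(G)\to V(U_i)$ which preserves level-$i$ edges and does not increase along the other edges.

Let $u$ be a median value of $\phi$, so that at most $|G|/2$ vertices are sent strictly below $u$, and at most $|G|/2$ strictly above. Put $\psi=\theta_u\circ\phi$. Since $\theta_u$ is a non-decreasing morphism, $\psi$ also preserves level-$i$ edges and does not increase along the others.

For each value $p$ of $\psi$, let $G_p$ consist of the vertices in $\psi^{-1}(p)$ and the edges of level $<i$ between them. If $p>\theta_u(u)$, then $\phi>u$ on $G_p$. If $p<\theta_u(u)$, then $\phi<u$ on $G_p$. Since $\theta_u(u)$ is a center,

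$$p\notin O_i\quad\Longrightarrow\quad|G_p|\le|G|/2.\tag{1}$$

Let $\chi_p$ be the morphism given for $G_p$ by induction, and define

$$\chi(v)=\big(\chi_{\psi(v)}(v),\ \psi(v)\big).$$

Level-$i$ edges are preserved by $\chi$ because they are preserved by $\psi$. An edge of lower level either strictly decreases $\psi$ or lies in some $G_p$, and it is preserved in both cases.

Finally, let $\psi(v)=p$. If $p\in O_i$, then $\chi(v)$ has at most $\log|G_p|\le\log|G|$ non-central coordinates. Otherwise it has at most $1+\log|G_p|$, which is at most $\log|G|$ by (1). ∎

*Proof of the upper bound in Theorem 3.1.* Take monotone $n$-universal graphs $U_i$ of size at most $m$, and apply Lemma 3.4 and Theorem 3.5. Counting tuples according to their non-central coordinates gives

$$|B|\ \le\ \sum_{j=0}^{k}\binom hj m^{2j}\prod_i|O_i|\ \le\ (1+hm^2)^k\prod_i g_{W_i}(m^2).\qquad∎$$

### 3.4 Specialization to bi-positional objectives

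Say that an objective $W$ is *gluable* if $g_W(n)=1$ for all $n$. When all factors are gluable, $B$ is a Hamming ball of radius $\log n$ around a single tuple.

Call a nonempty finite word $x$ *good* if $x^\omega\in W$, and *bad* otherwise. We use the same terms for cycles. An objective is *bi-positional over finite game graphs* if both players have optimal positional strategies in every finite game.

We use the one-to-two player lift of Gimbert and Zielonka [GZ05]: bi-positionality over finite game graphs holds as soon as each player has optimal positional strategies in the finite games where that player owns all vertices. The vertex-splitting induction below is also theirs.

**Lemma 3.6.** *For a positional objective $W$, the following are equivalent.*

1. *$W$ is gluable.*
2. *Every finite graph whose simple cycles are good satisfies $W$.*
3. *$W$ is bi-positional over finite game graphs.*

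*Proof.* $(1\Rightarrow2)$ We argue by induction on the number of edges. If all out-degrees are at most one, every infinite path ends by repeating a simple cycle.

Otherwise, split the edges leaving some vertex $v$ into two nonempty sets. Keeping only one set or the other gives graphs $G_0$ and $G_1$, which satisfy $W$ by induction. Take $v$ as the base of both. A path avoiding $v$ lies in $G_0$. A path from $v$, cut at its visits to $v$, consists of segments each lying in $G_0$ or in $G_1$. Its coloration therefore appears in $G_0\vee G_1$, which satisfies $W$.

$(2\Rightarrow1)$ A simple cycle in a wedge lies in one of its parts.

$(2\Rightarrow3)$ Eve is positional by assumption. In a finite game owned by Adam, he wins exactly from the vertices that can reach a bad simple cycle. Choose a maximal family of vertex-disjoint bad simple cycles, and note that every bad simple cycle meets one of them. Following these cycles, and elsewhere shortest paths towards them, is an optimal positional strategy. The lift now applies.

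$(3\Rightarrow2)$ Given a finite graph violating $W$, delete the vertices with no infinite path and give the others to Adam. A positional winning strategy for him exhibits a bad simple cycle. ∎

## 4. Examples and first applications

We write $W^{\otimes h}$ for the product of $h$ copies of $W$ over disjoint copies of its colors. The three objectives below are shown to be positional in [Ohl23, Section 4].

**Energy.** For $N\ge1$, let $E_N$ be the set of sequences of integers in $[-N,N]$ whose partial sums are bounded from above. A finite graph satisfies $E_N$ if and only if it has no cycle of positive weight, so $E_N$ is gluable. On finite graphs, $E_N^{\otimes h}$ is a threshold version of the priority mean-payoff condition of Gimbert and Zielonka [GZ06].

Turn any interval of integers into a monotone graph by putting $u\xrightarrow{t}u'$ when $t\le u-u'$. The interval $[0,nN]$ is $n$-universal: map each vertex to the largest weight of a finite path from it. The interval $[-nN,nN]$ is a centered extension with the single center $0$, where $\theta_u$ is translation by $-u$. Theorem 3.5 becomes the following.

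**Corollary 4.1.** *The vectors in $[-nN,nN]^h$ with at most $\log n$ nonzero entries induce an $n$-universal graph for $E_N^{\otimes h}$. Its size is at most $(1+2hnN)^{\log n}$.*

**A $K$-monotone objective.** Let $W\subseteq\{a,b\}^\omega$ require that the factor $bb$ occurs finitely often. The two cycles reading $ab$ and $ba$ from their bases are incompatible.

In any pointed graph satisfying $W$, the strongly connected component of the base has no $b$-edge entering the base, or no $b$-edge leaving it. Two graphs of the same kind are compatible. Hence $g_W(n)=2$ for $n\ge2$.

Moreover $u_W(n)\le2n$, as witnessed by the directed sum of $n$ copies of the two-vertex graph defining $W$ in [Ohl23], one for each strongly connected component. For $n>h$, Theorem 3.1 gives

$$2^h\ \le\ u_{W^{\otimes h}}(n)\ \le\ 2^h\,(1+4hn^2)^{\log n}.$$

**Finitary parity.** Consider the finitary parity objective with priorities $0,1,2$. A $0$-loop and a cycle reading $21$ from its base both satisfy it. Their wedge does not, because the delay between a $1$ and the next $2$ can grow without bound. So finitary parity is not gluable, and its $h$-th power needs universal graphs of size at least $2^h$ when $n>h$.

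Finitary parity games are solvable in polynomial time [CHH09]. We will see below that games for their lexicographical powers are NP-hard.

## 5. A trichotomy for lexicographical powers

### 5.1 Definitions and statement of the result

Say that $W\subseteq C^\omega$ is *finitely parity* if there is a map $p:C\to\mathbb N$ such that a finite graph satisfies $W$ exactly when the largest value of $p$ on each of its cycles is even. Such objectives are gluable, so the three cases below are exclusive and exhaustive.

**Theorem 5.1.** *Let $W$ be a positional prefix-independent objective over finitely many colors. The following hold for all $h\ge1$ and all $n$ above a threshold depending only on $W$. Implicit constants also depend only on $W$.*

*(a) If $W$ is finitely parity, then*
$$u_{W^{\otimes h}}(n)\ \le\ n^{O(1)}\,(1+h/\log n)^{O(\log n)}\ \le\ 2^{O(h)}n^{O(1)}.$$

*(b) If $W$ is gluable but not finitely parity, then*
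$$(nh)^{\min(h,\log n)/18}\ \le\ u_{W^{\otimes h}}(n)\ \le\ \big(1+h\,u_W(n)^2\big)^{\min(h,\log n)}.$$
*In particular, if $u_W$ is polynomially bounded, then $u_{W^{\otimes h}}(n)=(nh)^{\Theta(\min(h,\log n))}$.*

*(c) If $W$ is not gluable, then $u_{W^{\otimes h}}(n)\ge2^{\Omega(\min(h,n))}$. Moreover, deciding the winner of finite $W^{\otimes h}$-games, with $h$ part of the input, is NP-hard.*

Together with Theorem 3.1 and Lemma 3.6, this answers our question for powers.

**Corollary 5.2.** *For $W$ as above, $u_{W^{\otimes h}}(n)$ is quasi-polynomially bounded in $n$ and $h$ if and only if $u_W$ is quasi-polynomially bounded and $W$ is bi-positional over finite game graphs.*

Case (a) follows from known results. By Lemma 2.1, the finite graphs satisfying a product are determined by the finite graphs satisfying its factors. So in this case $W^{\otimes h}$ agrees on finite graphs with a parity objective with $O(h)$ priorities. For $d$ priorities, there are $n$-universal graphs of size $n^{O(1)}(1+d/\log n)^{O(\log n)}$ [JL17, CFGO22].

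The upper bound in (b) is Theorem 3.1. For the size bound in (c), take two incompatible graphs of size at most $c$. Apply Proposition 3.2 with $n_i=c$ for $\min(h,\lfloor n/c\rfloor)$ indices, and $n_i=1$ for the others.

It remains to prove the lower bound in (b), in Sections 5.2 and 5.3, and NP-hardness, in Section 5.4.

### 5.2 Parity or a counter

Fix a gluable positional objective $W$. The *status* of a nonempty word is whether it is good or bad. By prefix-independence, $xy$ and $yx$ have the same status.

**Lemma 5.3.** *Inserting a good word anywhere in a good word gives a good word. Inserting a bad word anywhere in a bad word gives a bad word.*

*Proof.* Up to rotation, it suffices to treat a concatenation $xy$. If $x$ and $y$ are good, then so is $xy$, by gluing the two cycles.

Now suppose that $xy$ is good; we show that $x$ or $y$ is good. By $(\ast)$, some monotone graph satisfying $W$ has an $x$-path from a vertex $p$ to a vertex $q$, and a $y$-path back. If $q\ge p$, monotone composition gives an $x$-cycle at $p$. Otherwise it gives a $y$-cycle at $q$. ∎

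A *counter* is a pair $(x,y)$ of nonempty words such that $xy$ is good and $xxy$ is bad. For instance, $(1,-1)$ is a counter for $E_N$. A finitely parity objective has no counter, so $E_N$ falls in case (b).

The converse is a counterpart, on finite graphs, of the characterization of parity by Colcombet and Niwiński [CN06]. Its proof uses a standard calculation in idempotent semigroups [GR52], followed by Zielonka's description of parity among Muller conditions [Zie98].

**Lemma 5.4.** *If $W$ has no counter, then it is finitely parity.*

*Proof.* We first show that $xy$ and $xxy$ have the same status whenever $x$ is nonempty. This is clear if $y$ is empty, so assume it is not. If $xy$ is good, then so is $xxy$, since there is no counter. Suppose that $xy$ is bad and $xxy$ is good. Then $y\cdot xx$ is good, whereas $yy\cdot xx=y(yx)x$ is bad by Lemma 5.3. So $(y,xx)$ is a counter, a contradiction.

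Let $\equiv$ be the congruence on words generated by $x\equiv xx$. By the above and rotation, congruent words have the same status. If a letter $c$ occurs in $w$, say $w=pcq$, then

$$w\ \equiv\ p(cq)(cq)\ =\ wcq\ \equiv\ (wc)(wc)q\ =\ wc(wcq)\ \equiv\ wcw.$$

The last word is a rotation of $wwc\equiv wc$. Hence appending a letter which already occurs does not change the status. If $w$ and $w'$ use the same letters, it follows that $w$, $ww'$, $w'w$ and $w'$ all have the same status.

We may therefore speak of good and bad nonempty sets of colors. Both kinds are closed under union, by Lemma 5.3. Put $A_0=C$. As long as $A_j\ne\varnothing$, let $A_{j+1}$ be the union of the subsets of $A_j$ whose status is opposite to that of $A_j$. This set is empty or has the opposite status, so $A_{j+1}\subsetneq A_j$. Every subset of $A_j$ which meets $A_j\setminus A_{j+1}$ has the status of $A_j$.

Choose $d\ge|C|$, even if $C$ is good and odd otherwise. Give priority $d-j$ to the colors in $A_j\setminus A_{j+1}$. A cycle is then good exactly when its largest priority is even. We conclude by Lemma 3.6. ∎

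A counter allows us to prescribe many different distances between two vertices.

**Lemma 5.5.** *Let $(x,y)$ be a counter. There are integers $t_j$ with $j\le t_j<2j$, for $j\geq 1$, such that $x^{t_j}y^j$ is good and $x^{t_j}y^{j'}$ is bad for all $0\le j'<j$.*

*Proof.* We use Lemma 5.3 throughout. The word $x$ is bad, since otherwise $x\cdot xy$ would be good. Repeated insertions of $xy$ show that $x^jy^j$ is good. Repeated insertions of $xxy$ show that $x^{2j}y^j$ is bad, and hence so is $x^ty^j$ for all $t\ge2j$.

Let $t_j$ be the largest $t$ such that $x^ty^j$ is good. Then $j\le t_j<2j$. Inserting $xy$ once more shows that $t_{j+1}>t_j$. Thus $x^{t_j}y^{j'}$ is bad for $1\le j'<j$. For $j'=0$, it is bad because $x$ is. ∎

### 5.3 Proof of the lower bound in case (b)

By Lemma 5.4, the objective $W$ has a counter $(x,y)$. Put $\ell=2|x|+|y|$.

**Proposition 5.6.** *Let $k,s,T\ge1$ be integers with $ks\le h$ and $2^{k+1}\ell T\le n$. Then $u_{W^{\otimes h}}(n)\ge(sT)^{k/2}$.*

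The idea is that a pair of vertices in a universal graph can realize only one distance, as in the counting argument for mean payoff in [FGO20]. We apply this at $k$ nested scales. Different graphs may be sent to different parts of the universal graph, so the induction is carried out on the probability that a random graph has a morphism.

*Proof.* Divide the first $ks$ levels into $k$ consecutive blocks of $s$ levels, numbered $1,\dots,k$ from the lowest.

*A random graph.* Let $G_0$ be a single vertex with no edge. For $1\le r\le k$, build the random pointed graph $G_r$ as follows.

- Take two independent samples $G$ and $G'$ of $G_{r-1}$.
- Independently, choose a uniform pair $(i,j)$, where $i$ is a level in block $r$ and $j\in[1,T]$.
- Add a fresh level-$i$ path colored $x^{t_j}$ from the base of $G$ to the base of $G'$, and a fresh level-$i$ path colored $y^j$ back.

The base of $G_r$ is that of $G$. The graph $G_r$ is strongly connected and uses only blocks up to $r$. Each step adds at most $\ell T$ vertices to the two samples, so $|G_k|\le2^k+(2^k-1)\ell T\le n$.

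Every sample satisfies $W^{\otimes h}$, by induction on $r$. Indeed, if a path uses level $i$ infinitely often, then its level-$i$ edges go around the new cycle, which is good. Any other path eventually stays in $G$ or in $G'$.

*Bounding the probability of a morphism.* For a finite graph $U$ satisfying $W^{\otimes h}$, let $p_r(U)$ be the probability that $G_r$ has a morphism into $U$. We claim that

$$p_r(U)\ \le\ \frac{|U|}{(sT)^{r/2}}.\tag{2}$$

This is clear for $r=0$. Let $r\ge1$. Keep only the edges of $U$ in blocks $<r$, and let $\mathcal K$ be the set of strongly connected components of the resulting graph. These partition $V(U)$, and each satisfies $W^{\otimes h}$.

Say that $(K,K')\in\mathcal K^2$ *supports* $(i,j)$ if $U$ has a level-$i$ path colored $x^{t_j}$ from $K$ to $K'$, and a level-$i$ path colored $y^j$ from $K'$ to $K$.

Each $(K,K')$ supports at most one pair $(i,j)$ with $i$ in block $r$. Suppose it supports both $(i,j)$ and $(i',j')$, where either $i>i'$, or $i=i'$ and $j>j'$. Follow the level-$i$ path $x^{t_j}$, move within $K'$, follow the level-$i'$ path $y^{j'}$, and close the cycle within $K$. The largest level on this cycle is $i$. Its level-$i$ colors spell $x^{t_j}$ in the first case and $x^{t_j}y^{j'}$ in the second. Both words are bad by Lemma 5.5, contradicting the fact that $U$ satisfies $W^{\otimes h}$.

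A morphism $G_r\to U$ sends the strongly connected graphs $G$ and $G'$ into components $K$ and $K'$, and $(K,K')$ supports the chosen $(i,j)$. By independence, a union bound and the induction hypothesis,

$$p_r(U)\ \le\ \frac1{sT}\sum_{K,K'\in\mathcal K}p_{r-1}(K)\,p_{r-1}(K')\ \le\ \frac{|U|^2}{(sT)^r}.$$

Since $p_r(U)\le1$, we have $p_r(U)\le\sqrt{p_r(U)}$, and (2) follows.

If $U$ is $n$-universal, then $p_k(U)=1$, so $|U|\ge(sT)^{k/2}$. ∎

To obtain the lower bound in (b), choose

$$k=\min\big(h,\lfloor\tfrac12\log n\rfloor\big),\qquad s=\lfloor h/k\rfloor,\qquad T=\lfloor\sqrt n/(2\ell)\rfloor.$$

For large $n$, the hypotheses of Proposition 5.6 hold. We have $s\ge h/(2k)\ge h/\log n$. For large $n$ we therefore get $sT\ge hn^{1/3}$, and also $k\ge\min(h,\log n)/3$. Hence

$$u_{W^{\otimes h}}(n)\ \ge\ (nh)^{k/6}\ \ge\ (nh)^{\min(h,\log n)/18}.$$

### 5.4 Proof of NP-hardness in case (c)

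The reduction follows the pattern of Emerson and Jutla's reduction for Rabin conditions [EJ88], with two incompatible graphs playing the role of truth values.

Let $H_0$ and $H_1$ be incompatible for $W$. A path $\pi$ in $H_0\vee H_1$ whose coloration is outside $W$ uses edges of both graphs infinitely often, so it visits the base infinitely often. We may assume that $\pi$ starts there. Restricting $H_0$ and $H_1$ to the strongly connected components of their bases, we may also assume that they have no sinks.

Consider a CNF formula with at least one clause, no empty clause, and variables numbered $2,\dots,h$. Write $(i,b)$ for the literal stating that variable $i$ has value $b\in\{0,1\}$. The game consists of:

- an initial vertex $z$, with an edge to one vertex for each clause;
- for each literal $(i,b)$, a level-$i$ copy of $H_b$ in which the edges entering the base are redirected to $z$;
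- for each clause, an edge to the base of the copy of each of its literals.

Edges leaving $z$ or a clause carry a fixed color of level $1$. Eve owns the clauses, and Adam owns all other vertices. The game has size linear in that of the formula.

Suppose the formula has a satisfying assignment, and let Eve always pick a true literal. Every play has a dominant level $i\ge2$. Its level-$i$ colors label a path in $H_b$, where $b$ is the value of variable $i$. So Eve wins.

Conversely, suppose Eve wins. Since $W^{\otimes h}$ is positional, she wins by fixing one literal in each clause. If she picked both $(i,0)$ and $(i,1)$, Adam could reproduce $\pi$ at level $i$, with only level-$1$ colors in between, and would win. Her literals are thus consistent, and the formula is satisfiable. This concludes the proof of Theorem 5.1. ∎

## 6. Conclusion

For positional factors with small universal graphs, the only exponential obstruction to compressing a lexicographical product is the failure of gluing at one vertex. Once this is accounted for, each vertex needs only $\log n$ non-central coordinates.

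**A method for estimating sizes.** Theorem 3.1 reduces a question about $h$ levels to questions about a single level. A lower bound comes from exhibiting pairwise incompatible graphs for each factor. An upper bound comes from exhibiting a centered extension, which may be as simple as the translations used for energy.

**Open problems.** The two bounds in Theorem 3.1 evaluate the gluing numbers at different arguments, and we do not know how far this gap can be reduced. The bounds in case (b) of Theorem 5.1 match only when $u_W$ is polynomially bounded. The lower bound there relies on graphs which cannot be glued at two vertices, and it would be interesting to know whether the corresponding two-vertex gluing number also gives an upper bound. Finally, for $\omega$-regular objectives, we ask whether $\sup_n g_W(n)$ is the number of states of a minimal history-deterministic parity automaton.
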